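# Exponential Variance Loss in Wasserstein-Approximate Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile propagation (QP) fits Gaussians in the $L^2$ Wasserstein distance, and its appeal is that such a fit lowers the variance. We ask how far a Wasserstein fit can lower it. For log-concave posteriors over $N$ latent values, we prove four results: (1) the Wasserstein-nearest Gaussian keeps at least a fraction $e^{-CN}$ of the variance in every direction, and its $k$-th smallest variance ratio is at least $e^{-CN/k}$; (2) these bounds are optimal for every $k$, up to the constants; (3) the exponential loss occurs for a single latent value in probit classification with a squared exponential kernel and a constant prior mean; (4) every fixed point of QP keeps at least a fraction $c/(N^2\log 2N)$. The exact minimizer of QP's global objective can therefore be exponentially overconfident, while QP itself cannot lose more than a polynomial factor of variance.

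## 1 Introduction

**Quantile Propagation.** Expectation propagation (EP) approximates a Gaussian process (GP) posterior by repeatedly matching the moments of univariate distributions (Minka, 2001). Zhang et al. (2020) replace moment matching by a fit in the $L^2$ Wasserstein distance. The resulting algorithm, QP, has the same local mean as EP and a smaller local variance, which they offer as a remedy for over-estimated variances. Their preprint interprets QP as approximate coordinate descent on the Wasserstein distance between the true posterior and a Gaussian.

**The Size of the Shrinkage.** A remedy for over-estimation should not overshoot by much. This suggests a question: *if the global Wasserstein objective were minimized exactly, how much of the posterior variance would survive?* In one dimension, a log-concave distribution keeps at least $2/\pi$ of its variance (Lemma 5). Since Wasserstein fits are usually regarded as stable, one might expect a constant or polynomial bound in general. The true worst case is exponential.

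**Contributions.** First, in Sec. 4, we bound every variance ratio from below, using the slicing theorem.

Second, in Sec. 5, we prove our main result, that these bounds are attained. The example is a rescaled moving average of independent exponential variables. We then realize it in GP classification, where a nominal 95% interval for one latent value has exponentially small posterior probability.

Finally, in Sec. 6, we show that QP does not share this behavior. On our examples, it differs from the minimizer of its global objective by an exponential factor in a marginal variance.

## 2 Related Work

**The Wasserstein-nearest Gaussian** is classical in one dimension, where it underlies a test of normality (del Barrio et al., 1999). Zhang et al. (2020) compare its variance with that of moment matching. In higher dimensions, Wang and Wei (2026) show that it has a smaller total variance than a non-Gaussian target and may have different principal axes. These results give the sign of the error. We know of no earlier determination of its worst-case size.

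**Variance errors** have been studied for variational inference (Margossian and Saul, 2023) and for EP (Cunningham et al., 2011; Dehaene and Barthelmé, 2015). The shrinkage analyzed by Margossian and Saul arises from a factorized approximation. Our approximating Gaussian has an unrestricted covariance.

**Our proofs** borrow several ideas. The entropy calculation in Sec. 4 is standard in transport arguments; Kipp and Milman (2026) use one to reprove the slicing theorem. Carlier et al. (2010) show that optimal transport with widely separated weights tends to the triangular Knothe–Rosenblatt map. This guides our construction, although we must also optimize over the Gaussian and keep the ratio of successive weights fixed as the dimension grows. Nonlinear prediction of non-Gaussian moving averages goes back to Shepp et al. (1980); see also Rosenblatt (2000). The argument in Sec. 6 is modeled on the ellipsoidal rounding of a polytope about its analytic center.

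## 3 Prerequisites

This section fixes the model and collects the results we cite. The letters $C,c$ denote positive universal constants that may change between lines. We write $\varphi$ and $\Phi$ for the standard normal density and CDF, $\mathcal I=\varphi\circ\Phi^{-1}$, and $x^-=\max(-x,0)$.

### 3.1 Gaussian Process Models

The latent vector $f\in\mathbb R^N$ has prior $\mathcal N(m_0,K)$ with $K\succ0$. The likelihood factors are $p(y_i|f_i)=e^{-V_i(f_i)}$ with $V_i:\mathbb R\to\mathbb R$ convex, so the posterior $p(f|\mathcal D)$ is log-concave.

A *probit classifier* has distinct inputs, a constant prior mean, the kernel $\gamma\exp(-|x-x'|^2/2\alpha^2)$, and likelihoods $\Phi(y_if_i)$ with $y_i=\pm1$.

### 3.2 Wasserstein Projection

**Definition 1.** Let $\mu$ be a distribution on $\mathbb R^N$ with covariance $S$. An *optimal pair* $(X,Y)$ minimizes $\mathbb E|X-Y|^2$ subject to $X\sim\mu$ and $Y$ being a possibly degenerate Gaussian vector. The law of $Y$ is a *projection* of $\mu$, and its covariance is denoted $\Sigma_W$. When $S\succ0$, the *variance ratios* $r_1\le\dots\le r_N$ are the eigenvalues of $S^{-1}\Sigma_W$.

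A projection thus minimizes $W_2(\mu,\cdot)$ over Gaussians, and
$$r_1=\min_{u\ne0}\frac{\operatorname{Var}(u^\top Y)}{\operatorname{Var}(u^\top X)}.$$
Projections exist by continuity and coercivity. Our statements hold for every projection.

In one dimension, let $\mu$ be log-concave with CDF $F$, and put $T=F^{-1}\circ\Phi$. The projection has the mean of $\mu$ and standard deviation
$$\sigma_\star=\mathbb E[ZT(Z)]=\mathbb E\,T'(Z)=\int\mathcal I(F(x))\,dx,\qquad Z\sim\mathcal N(0,1)\tag{1}$$
(Zhang et al., 2020). We call $\Phi^{-1}(F(X))$ the *normal score* of $X\sim\mu$.

**Proposition 1** (Brenier, 1991; McCann, 1997). *Let $(X,Y)$ be a $W_2$-optimal coupling. If $X$ has a density $p_X$, then $Y$ is a function of $X$. If $Y$ also has a density $p_Y$, then $X=\nabla\psi(Y)$ for a convex $\psi$, and $p_Y(Y)=p_X(X)\det\nabla^2\psi(Y)$ almost surely. Here $\nabla^2\psi$ is the absolutely continuous part of the distributional Hessian.*

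### 3.3 Log-Concave Distributions

**Proposition 2** (slicing theorem; Klartag and Lehec, 2025, Eqn. (6)). *A log-concave density on $\mathbb R^N$ with covariance $S$ has differential entropy at least $\frac12\log\det S-CN$.*

**Proposition 3.** *Let $X$ have a log-concave density $g$ on $\mathbb R$, and let $T$ be as in (1).*

*(a) If $X$ is symmetric, then $\mathbb EX^2\le2(\mathbb E|X|)^2$ (Karlin et al., 1961).*

*(b) If $\mathbb EX=0$ and $1\le\operatorname{Var}X\le2$, then $g(0)\ge c$ and $g(x)\le Ce^{-c|x|}$ (see Lovász and Vempala, 2007, Sec. 5).*

*(c) If $(-\log g)''\ge\rho>0$, then $T'\le\rho^{-1/2}$. If $(-\log g)''\le\rho$ on $\mathbb R$, then $T'\ge\rho^{-1/2}$ (Caffarelli, 2000).*

### 3.4 Quantile Propagation

QP uses sites $t_i(f_i)=\exp(\nu_if_i-\tau_if_i^2/2)$ and the approximation
$$q(f)=\mathcal N(f|m,\Sigma_{\rm QP})\propto p(f)\prod_it_i(f_i),\qquad\Sigma_{\rm QP}^{-1}=K^{-1}+\operatorname{diag}(\tau).$$
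The cavity is $q^{\setminus i}(f_i)\propto q(f_i)/t_i(f_i)$, and the tilted distribution is $\widetilde q_i\propto q^{\setminus i}e^{-V_i}$. We call $q$ a *fixed point* if every cavity is a proper Gaussian and every marginal $q(f_i)$ is the projection of $\widetilde q_i$.

## 4 Variance Kept by the Projection

We first record the optimality conditions and then derive the lower bound.

### 4.1 Optimality Conditions

**Lemma 1.** *Let $(X,Y)$ be an optimal pair for $\mu$.*

*(a) $\mathbb EY=\mathbb EX$ and $\operatorname{Cov}(X-Y,Y)=0$. Hence $S-\Sigma_W=\operatorname{Cov}(X-Y)\succeq0$.*

*(b) If $\mu$ has a density, then $\Sigma_W\succ0$.*

*(c) If $\mu_j\to\mu$ in $W_2$, then any projections of the $\mu_j$ have bounded parameters, and their limit points are projections of $\mu$.*

*Proof.* (a) Affine images of $Y$ are Gaussian, so $Y$ is the least-squares affine predictor of $X$ from $Y$.

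(b) Center both vectors and suppose that $\theta^\top Y=0$ for a unit vector $\theta$. Let $P$ be the orthogonal projector onto $\theta^\perp$. The coupling $(PX,Y)$ is optimal, so $Y$ is a function of $PX$. Let $R$ be the normal score of $\theta^\top X$ under its conditional law given $PX$. Then $R$ is independent of $Y$, and $\beta=\mathbb E[R\,\theta^\top X]>0$. The Gaussian vector $Y+\beta R\theta$ lowers the cost by $\beta^2$, a contradiction.

(c) By the triangle inequality, $W_2(\mu_j,\cdot)\to W_2(\mu,\cdot)$ uniformly. The parameters are bounded by (a). □

### 4.2 Lower Bound

**Theorem 1.** *Every projection of a log-concave density on $\mathbb R^N$ satisfies $r_1\cdots r_N\ge e^{-CN}$. Consequently,*
$$e^{-CN/k}\le r_k\le1,\qquad k=1,\dots,N.$$

*Proof.* By Lemma 1(b) and Proposition 1, $X=\nabla\psi(Y)$ with $\psi$ convex and finite on $\mathbb R^N$. Gaussian integration by parts shows that the distributional Hessian of $\psi$, integrated against $p_Y$, equals $\operatorname{Cov}(X,Y)\Sigma_W^{-1}=I$. Its singular part is positive semidefinite, so $\mathbb E\nabla^2\psi(Y)\preceq I$. The entropies therefore satisfy
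$$h(X)-h(Y)=\mathbb E\log\det\nabla^2\psi(Y)\le\mathbb E\operatorname{tr}\big(\nabla^2\psi(Y)-I\big)\le0.$$
Since $h(Y)=\frac12\log\det(2\pi e\Sigma_W)$, Proposition 2 gives $\det\Sigma_W\ge e^{-CN}\det S$. All ratios are at most one by Lemma 1(a), so $r_k^k\ge r_1\cdots r_N$. □

A recent preprint (OpenAI, 2026) gives the sharp bound $h(X)\ge N+\frac12\log\det S$. With it, the same proof yields $r_k\ge(e/2\pi)^{N/k}$.

## 5 Exponential Variance Loss

Theorem 1 allows a constant loss per dimension to accumulate in a single direction. In this section we show that this happens.

Put $a=4/5$ and $b=1/5$. Let $\xi_1,\dots,\xi_n$ be independent exponential variables, where $\xi_1$ has mean $b$ and the others have mean one. With $\xi_{n+1}=0$, define
$$X_t=\xi_t-a\,\xi_{t+1},\qquad t=1,\dots,n.\tag{2}$$
This is an invertible linear image of $\xi$, so it has a log-concave density. Define also
$$J(s)=\int_0^s\frac{\mathcal I(u)}u\,du,\qquad D=aJ(a)+bJ(b),\qquad G=\frac{J(a)}D.$$
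The function $J$ is strictly increasing, $a>b$ and $a+b=1$. Hence $G>1$. Numerically, $G\approx1.13$.

**Theorem 2.** *For every $g\in(1,G)$ there is $\varepsilon\in(0,1)$, independent of $n$, such that every projection of the law of $(\varepsilon^{t/2}X_t)_{t\le n}$ has*
$$r_1\le Cg^{-2n}.$$

For comparison, projecting each $\xi_t$ separately keeps the fraction $J(1)^2\approx0.82$ of the variance in every direction.

### 5.1 Innovations of the Moving Average

**Lemma 2.** *There are independent variables $d_1,\dots,d_n$ such that, with $d_0=0$,*
$$X_t=d_t+d_{t-1}^-/a.\tag{3}$$
*For $t<n$, the density of $d_t$ is $e^{x/a}$ on $x<0$ and $e^{-x/b}$ on $x>0$. Its normal score $R_t$ satisfies*
$$\mathbb E[d_tR_t]=D,\qquad\mathbb E[d_t^-R_t]=-aJ(a).\tag{4}$$

*Proof.* Set $\omega_1=\xi_1$, and recursively
$$d_t=\omega_t-a\xi_{t+1},\qquad\omega_{t+1}=\min(\omega_t,a\xi_{t+1})/a.$$
The minimum of two independent exponentials is independent of their difference. If their means are $b$ and $a$, the minimum has mean $ab$. By induction, each $\omega_t$ with $t\le n$ is exponential with mean $b$ and independent of $(d_1,\dots,d_{t-1})$. This gives the independence and the density. The identity $\xi_t=\omega_t+d_{t-1}^-/a$ gives (3).

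The CDF $F$ of $d_t$ is $ae^{x/a}$ for $x<0$ and $1-be^{-x/b}$ for $x>0$. Gaussian integration by parts, as in (1), gives
$$\mathbb E[\min(d_t,0)R_t]=\int_{-\infty}^0\mathcal I(F)\,dx=aJ(a),\qquad\mathbb E[\max(d_t,0)R_t]=\int_0^\infty\mathcal I(F)\,dx=bJ(b).$$
These imply (4). □

The lemma explains the mechanism. Regressing $X_t$ on the normal scores gives the Gaussian variable $D(R_t-GR_{t-1})$, where $R_0=0$. A weighted sum of these telescopes:
$$\sum_{t<n}G^{-t}D(R_t-GR_{t-1})=DG^{-(n-1)}R_{n-1}.$$
Its variance is exponentially small, whereas $\sum_{t<n}G^{-t}X_t$ has variance of order one. It remains to prove that the actual projection behaves in the same way.

### 5.2 Proof of Theorem 2

Undo the scaling, so that $(X,Y)$ minimizes
$$\sum_{t=1}^n\varepsilon^t\,\mathbb E(X_t-Y_t)^2\tag{5}$$
over couplings with Gaussian $Y$. This leaves the variance ratios unchanged. Write $Y=\mathbb EX+MZ$, where $Z$ is standard Gaussian and $M$ is lower triangular with positive diagonal. By Lemma 1, $M=\operatorname{Cov}(X,Z)$.

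The following estimates are uniform in $n$. They are proved in Appx. A.

**Lemma 3.** *Let $\eta=\varepsilon^{1/9}$ be smaller than a universal constant. For $s<n$,*
$$|M_{ss}-D|\le C\eta,\qquad|M_{s+1,s}+J(a)|\le C\sqrt\eta,\qquad|M_{ts}|\le C\eta^{t-s-1}\quad(t\ge s+2).$$

*Proof of Theorem 2.* We may assume $n\ge2$. Let $M'$ be the leading $(n-1)\times(n-1)$ block of $M$, and solve $M'\zeta=e_1$. Then $\zeta_1\ge c$. If $0<\zeta_1\le\dots\le\zeta_{t-1}$, Lemma 3 gives
$$\zeta_t=-\frac1{M_{tt}}\sum_{s<t}M_{ts}\zeta_s\ge\frac{J(a)-C\sqrt\eta}{D+C\eta}\,\zeta_{t-1}\ge g\,\zeta_{t-1},$$
provided $\eta$ is small enough in terms of $g$. By induction, $\|M'^{-1}\|\ge cg^n$. Hence some unit vector $u$ with $u_n=0$ satisfies
$$\operatorname{Var}(u^\top Y)=|M^\top u|^2\le Cg^{-2n}.$$

On the other hand, $u^\top X=\sum_t(u_t-au_{t-1})\xi_t$, where $u_0=0$. The coefficient vector has norm at least $1-a=b$, and each $\xi_t$ has variance at least $b^2$. Thus $\operatorname{Var}(u^\top X)\ge b^4$. □

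**Corollary 1.** *For all $1\le k\le N$, there is a log-concave density on $\mathbb R^N$ whose projections all satisfy $r_k\le Ce^{-cN/k}$.*

*Proof.* Take $k$ independent copies of the example with $n=\lfloor N/k\rfloor$, and fill the remaining coordinates with independent Gaussians. The cost is additive, so an optimal pair is optimal on each block. By Proposition 1, each block of $Y$ is a function of the corresponding block of $X$. Hence $\Sigma_W$ is block diagonal, and Theorem 2 applies to $k$ of its blocks. □

### 5.3 Realization in Probit Classification

The next lemma, proved in Appx. B, shows that probit posteriors can imitate linear images of exponential variables. In this subsection, all coordinates of $\xi$ have mean one.

**Lemma 4.** *Let $v_1,\dots,v_l\in\mathbb R^n$ be nonzero, with $\mathbf1^\top v_j\le0$. There is a sequence of probit classifiers with $n+l+2$ data points whose posteriors, each translated and multiplied by a scalar, converge in $W_2$ to the law of $(0,0,\xi,v_1^\top\xi,\dots,v_l^\top\xi)$.*

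**Theorem 3.** *For every $n$, there is a probit classifier with $N=2n+3$ data points such that every projection of its posterior satisfies*
$$(\Sigma_W)_{NN}\le Ce^{-cN}\operatorname{Var}(f_N|\mathcal D).$$

*Proof.* Fix $g$ and write the vector in Theorem 2 as $A\xi$, with $A$ invertible.

We first arrange that its projection is unique. The function
$$Q\mapsto\min\mathbb E\big[(\xi-Y)^\top Q(\xi-Y)\big],\qquad Q\succ0,$$
is concave, where the minimum is over couplings with Gaussian $Y$. By Lemma 1(a), every minimizer provides the supergradient $I-\operatorname{Cov}Y$. Concave functions are differentiable almost everywhere, so $\operatorname{Cov}Y$ is unique for almost every $Q=A^\top A$. By Lemma 1(c), a small perturbation of $A$ therefore gives a unique projection that still has $r_1<Ce^{-cn}$. Let $u$ be a direction attaining $r_1$.

For $\lambda>0$, let $\mu_\lambda$ be the law of
$$\big(0,\;0,\;\xi/\lambda,\;A\xi,\;u^\top A\xi/\lambda\big).$$
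The last coordinate equals $u^\top/\lambda$ times the preceding block. By Lemma 1(a), this linear relation also holds under every projection of $\mu_\lambda$. By Lemma 1(c), the projected law of that block converges to the projection of $A\xi$ as $\lambda\to\infty$. For a large fixed $\lambda$, the last coordinate thus has variance ratio below $Ce^{-cn}$ under every projection.

Apply Lemma 4 to the rows of $\lambda A$ and to $A^\top u$, choosing signs so that $\mathbf1^\top v_j\le0$. Projection commutes with translations, scalar multiplication and sign changes of coordinates. A last application of Lemma 1(c) transfers the strict inequality to a probit posterior. □

By Proposition 3(b), the projection's 95% interval for $f_N$ has posterior probability at most $Ce^{-cN}$.

## 6 Comparison with QP

We now show that a single QP update loses at most a constant factor of variance, and a fixed point at most a polynomial factor.

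### 6.1 A Single Update

**Lemma 5.** *Every log-concave $X$ on $\mathbb R$ satisfies $\frac2\pi\operatorname{Var}X\le\sigma_\star^2\le\operatorname{Var}X$.*

*Proof.* The upper bound is Lemma 1(a). For the lower bound we use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $Z,Z'$ be independent standard normals, and put $Z_\theta=Z\sin\theta+Z'\cos\theta$. Its derivative $\dot Z_\theta$ is standard normal and independent of $Z_\theta$. By (1),
$$\mathbb E|T(Z)-T(Z')|\le\int_0^{\pi/2}\mathbb E\,T'(Z_\theta)\,\mathbb E|\dot Z_\theta|\,d\theta=\sqrt{\pi/2}\,\sigma_\star.$$
The difference is symmetric and log-concave, so Proposition 3(a) gives $2\operatorname{Var}X\le\pi\sigma_\star^2$. □

### 6.2 Fixed Points

**Theorem 4.** *In the model of Sec. 3.1, with posterior covariance $S$, every QP fixed point satisfies*
$$\Sigma_{\rm QP}\succeq\frac c{N^2\log2N}\,S.$$
*For probit likelihoods, a fixed point exists.*

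*Proof.* Put $s_i^2=(\Sigma_{\rm QP})_{ii}$, $x_i=(f_i-m_i)/s_i$ and $\ell_i=\tau_is_i^2<1$. Write $t_i\propto\exp(\kappa_ix_i-\ell_ix_i^2/2)$, and define the convex function
$$U_i(x)=V_i(m_i+s_ix)-V_i(m_i)+\kappa_ix.$$
The tilted density of $x_i$ is proportional to $\exp(-(1-\ell_i)x^2/2-U_i(x))$. It has mean zero and $\sigma_\star=1$. In Appx. C.1 we deduce that, for $L=C\sqrt{\log2N}\ge1$,
$$\ell_i\ge0,\qquad U_i\ge-1,\qquad U_i(x)\ge\frac{\ell_i|x|}{8L}-2\quad\text{whenever }\ell_i\ge\frac1{2N}.\tag{6}$$

Let $B=(f-m)^\top K^{-1}(f-m)$. The posterior is proportional to $e^{-U}$, where $U=B/2+\sum_iU_i(x_i)$. Also,
$$\Delta^2:=(f-m)^\top\Sigma_{\rm QP}^{-1}(f-m)=B+\sum_i\ell_ix_i^2.$$
We have $\sqrt B\le\Delta$ and $|x_i|\le\Delta$. The sites with $\ell_i<1/(2N)$ therefore contribute at most $\Delta^2/2$, and (6) gives
$$\frac\Delta2\le\sqrt B+\sum_{\ell_i\ge1/(2N)}\ell_i|x_i|\le\frac12+8L(U+2N).$$

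Since $U$ is convex and $U(m)=0$, we have $U(m+z/2)\le U(m+z)/2$. Integrating gives $\mathbb E[e^{U/2}|\mathcal D]\le2^N$, and hence $\mathbb E[\max(U,0)^2|\mathcal D]\le CN^2$. It follows that
$$\operatorname{tr}(\Sigma_{\rm QP}^{-1}S)\le\mathbb E[\Delta^2|\mathcal D]\le CN^2\log2N,$$
which implies the bound. Existence is proved in Appx. C.2. □

Combining Theorems 3 and 4 separates the algorithm from its objective.

**Corollary 2.** *On the classifiers of Theorem 3, QP has a fixed point. Every fixed point and every projection of the posterior satisfy $(\Sigma_{\rm QP})_{NN}\ge ce^{cN}(\Sigma_W)_{NN}$.*

## 7 Conclusions

Over log-concave distributions in $N$ dimensions, the smallest fraction of variance kept by the Wasserstein-nearest Gaussian is $e^{-\Theta(N)}$. The loss can fall on one latent value of a GP classifier. QP loses at most a polynomial factor, so solving its global objective exactly can make variance under-estimation far worse.

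These are worst-case results. The example in Theorem 2 has a geometrically decaying covariance spectrum. The classifiers use $n$-dimensional inputs, prescribed hyper-parameters and a nonzero prior mean, whereas Zhang et al. (2020) take the mean to be zero. We have not determined the best base of the exponential, and we do not claim that the polynomial in Theorem 4 is optimal.

## A Proof of Lemma 3

Assume $\eta\le1/2$ and let $W=\operatorname{diag}(\varepsilon^t)$. By (3),
$$\mathcal F_t:=\sigma(X_1,\dots,X_t)=\sigma(d_1,\dots,d_t).$$
Lemma 1(a) gives $\operatorname{Var}Y_t\le\operatorname{Var}X_t\le2$. Hence the rows of $M$ have norm at most $\sqrt2$, and $X_t,Y_t,d_t$ have $L^4$ norms at most $C$.

By Proposition 1, $Y=\Theta(X)$ and $X=T(Y)$, where $WT$ is the gradient of a convex function. In particular, for all $x,x'$ in a set of full measure under the law of $X$,
$$(x-x')^\top W\big(\Theta(x)-\Theta(x')\big)\ge0.\tag{7}$$

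### A.1 Dependence of $Y_s$ on Later Innovations

We show that, for a universal $C_0$,
$$\big\|Y_s-\mathbb E[Y_s|\mathcal F_{t-1}]\big\|_2\le C_0\eta^{t-s},\qquad s<t\le n.\tag{8}$$

Let $0<\delta\le1$. Adding $\delta e_s$ to $X$ amounts to adding $\delta a^{s-j}$ to each $\xi_j$ with $j\le s$. These shifts are positive and sum to at most $\delta/b$. The law of $X+\delta e_s$ therefore has a density $\Lambda\le e^{C\delta}$ with respect to the law of $X$, and $\mathbb E(\Lambda-1)^2\le C\delta$. For $Y^\delta=\Theta(X+\delta e_s)$, we obtain
$$\|Y_r^\delta\|_2\le C\ \text{ for all }r,\qquad\mathbb E[Y_s^\delta-Y_s]\le C\sqrt\delta.$$
Moreover, $Y_s^\delta\ge Y_s$ by (7).

Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_{t-1}$, and put $Y'=\Theta(X')$. Applying (7) to $X+\delta e_s$ and $X'$ gives
$$\delta\varepsilon^s(Y_s'-Y_s^\delta)\le\sum_{r\ge t}\varepsilon^r(X_r-X_r')(Y_r^\delta-Y_r').$$
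The right side has $L^1$ norm at most $C\varepsilon^t$. Since $Y_s'-Y_s$ is symmetric,
$$\mathbb E|Y_s'-Y_s|=2\,\mathbb E\max(Y_s'-Y_s,0)\le C\big(\sqrt\delta+\varepsilon^{t-s}/\delta\big).$$
Take $\delta=\varepsilon^{2(t-s)/3}$ and use $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$. This gives $\|Y_s'-Y_s\|_2\le C\eta^{t-s}$, which implies (8).

### A.2 Lower Bound on the Diagonal

Put $C_1=4C_0/D$. We prove by induction on $s<n$ that
$$M_{ss}\ge D-C\eta,\qquad\big\|Z_s-\mathbb E[Z_s|\mathcal F_{t-1}]\big\|_2\le C_1\eta^{t-s}\quad(s<t\le n).\tag{9}$$

Assume the second inequality for all $r<s$. Since $d_s$ is independent of $\mathcal F_{s-1}$, the vector $v=(\operatorname{Cov}(d_s,Z_r))_{r<s}$ satisfies $|v|\le C\eta$.

We build a competitor in (5). Keep $(X_r,Z_r)_{r<s}$, draw fresh independent innovations $\hat d_s,\dots,\hat d_n$, and complete $\hat X$ by (3). Let $\hat R$ be the normal score of $\hat d_s$. Set $\hat Y_r=Y_r$ for $r<s$, $\hat Y_r=\mathbb EX_r$ for $r>s$, and
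$$\hat Y_s=\mathbb EX_s+\sum_{r<s}(M_{sr}-v_r)Z_r+D\hat R.$$
Then $\hat X$ has the law of $X$, and $\hat Y$ is Gaussian. By (3) and (4), $\hat Y_s$ is the linear regression of $\hat X_s$ on $(Z_1,\dots,Z_{s-1},\hat R)$. Thus
$$\mathbb E(\hat X_s-\hat Y_s)^2=\operatorname{Var}X_s-\sum_{r<s}(M_{sr}-v_r)^2-D^2,$$
$$\mathbb E(X_s-Y_s)^2=\operatorname{Var}X_s-\sum_{r<s}M_{sr}^2-M_{ss}^2.$$
The earlier terms of (5) agree, and the competitor's later terms total at most $C\varepsilon^{s+1}$. Optimality gives $M_{ss}^2\ge D^2-C|v|-C\varepsilon$. This proves the first inequality in (9), and $M_{ss}\ge D/2$ for small $\eta$.

Now use $M_{ss}Z_s=Y_s-\mathbb EY_s-\sum_{r<s}M_{sr}Z_r$. By (8) and the induction hypothesis,
$$\big\|Z_s-\mathbb E[Z_s|\mathcal F_{t-1}]\big\|_2\le\frac2D\big(C_0+2\sqrt2\,C_1\eta\big)\eta^{t-s}.$$
This is at most $C_1\eta^{t-s}$ when $\eta$ is below a universal constant, which closes the induction.

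### A.3 Dependence of Earlier Innovations on $Z_s$

We show that
$$|\operatorname{Cov}(d_{s-1}^-,Z_s)|\le C\sqrt\varepsilon.\tag{10}$$
Solving (3) recursively writes $d_{s-1}^-=H(X)$. The function $H$ is defined on all of $\mathbb R^n$, depends only on the coordinates $r<s$, and is $a^{-(s-1-r)}$-Lipschitz in coordinate $r$.

For $0<\rho<1$, let $Y^{(\rho)}$ be a jointly Gaussian copy of $Y$ with $\operatorname{Cov}(Y^{(\rho)},Y)=\rho\operatorname{Cov}Y$. Put $T^\rho(y)=\mathbb E[T(Y^{(\rho)})|Y=y]$. This map is smooth and tends to $T$ in $L^2$ as $\rho\to1$. Its Jacobian $\nabla T^\rho$ has two properties:

- $W\nabla T^\rho$ is symmetric positive semidefinite, because $WT^\rho$ is an average of gradients of convex functions.
- $\mathbb E\nabla T^\rho(Y)=\rho I$, by Gaussian integration by parts and Lemma 1(a).

A positive semidefinite matrix $P$ satisfies $|P_{rt}|\le\sqrt{P_{rr}P_{tt}}$. With Cauchy–Schwarz, this gives $\mathbb E|\partial_tT_r^\rho(Y)|\le\varepsilon^{(t-r)/2}$.

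Since $M$ is lower triangular, $\partial/\partial Z_s=\sum_{t\ge s}M_{ts}\partial_t$. Integration by parts now gives
$$\big|\mathbb E[H(T^\rho(Y))Z_s]\big|\le\sqrt2\sum_{r<s}\sum_{t\ge s}a^{-(s-1-r)}\varepsilon^{(t-r)/2}\le C\sqrt\varepsilon.$$
Letting $\rho\to1$ proves (10).

### A.4 The Entries of $M$

By (3), (9) and (10),
$$\mathbb E[d_sZ_s]=M_{ss}+O(\sqrt\varepsilon)\ge D-C\eta.\tag{11}$$
Write $d_s=\Psi'(R_s)$ with $\Psi$ convex. By Lemma 2, $\Psi''(z)$ equals $a\varphi(z)/\Phi(z)$ for $z<\Phi^{-1}(a)$, and $b\varphi(z)/\Phi(-z)$ otherwise. The first expression decreases and the second increases, so $\Psi''\ge\mathcal I(a)>0$. Since $Z_s$ and $R_s$ have the same law,
$$0=\mathbb E[\Psi(Z_s)-\Psi(R_s)]\ge\mathbb E[d_sZ_s]-D+\tfrac12\mathcal I(a)\|Z_s-R_s\|_2^2.$$
Together with (11), this gives $|M_{ss}-D|\le C\eta$ and $\|Z_s-R_s\|_2\le C\sqrt\eta$.

Next, $\operatorname{Cov}(d_{s+1},Z_s)=O(\eta)$ by (9). Hence (3) and (4) give
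$$M_{s+1,s}=\operatorname{Cov}(d_{s+1},Z_s)+\mathbb E[d_s^-Z_s]/a=-J(a)+O(\sqrt\eta).$$
Finally, for $t\ge s+2$ the variable $X_t$ is independent of $\mathcal F_{t-2}$. Thus (9) gives $|M_{ts}|\le C\eta^{t-s-1}$. □

## B Proof of Lemma 4

Take inputs in $\mathbb R^n$: the origin twice, with opposite labels; $e_1,\dots,e_n$, with label $-1$; and $v_1,\dots,v_l$, with label $+1$. For $h,L\ge1$, choose the prior mean $2hL\alpha^2$ and the amplitude $\gamma=h^2\alpha^2$. We take three limits in turn.

*The limit $\alpha\to\infty$.* The prior density of $f_0=f(0)$ is proportional to $\exp(2Lf_0/h-f_0^2/2\gamma)$. Write $k_0(x)=e^{-|x|^2/2\alpha^2}$. Given $f_0$, the prior mean and covariance are
$$k_0(x)f_0+2hL\alpha^2\big(1-k_0(x)\big)\to f_0+hL|x|^2,$$
$$\gamma\big(k_0(x-x')-k_0(x)k_0(x')\big)\to h^2x^\top x'.$$
In the limit, $f(x)=f_0+h(L|x|^2-z^\top x)$, where $(f_0,z)$ has posterior density proportional to
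$$e^{2Lf_0/h}\,\Phi(f_0)\Phi(-f_0)\,e^{-|z|^2/2}\prod_{x_i\ne0}\Phi\big(y_if(x_i)\big).$$

*The limit $h\to\infty$.* Now $f(x)/h$ tends in law to $L|x|^2-z^\top x$. Here $z$ is standard Gaussian, conditioned on $z_t>L$ for all $t$ and on $z^\top v_j<L|v_j|^2$ for all $j$.

*The limit $L\to\infty$.* Substitute $z=L\mathbf1+\xi/L$. The density of $\xi$ is proportional to $\exp(-\mathbf1^\top\xi-|\xi|^2/2L^2)$ on the set
$$\xi>0,\qquad v_j^\top\xi<L^2\big(|v_j|^2-\mathbf1^\top v_j\big)\ \text{ for all }j.$$
The upper limits tend to infinity, so $\xi$ tends to a vector of independent standard exponentials. The quantity $-L(L|x|^2-z^\top x)$ equals $x^\top\xi$ plus a constant, as required.

Dominated convergence gives weak convergence and convergence of second moments at each step, and hence convergence in $W_2$. The domination comes from the Gaussian tails of $\Phi(f_0)\Phi(-f_0)$ in the first two steps, and from $e^{-\mathbf1^\top\xi}$ in the third. For fixed hyper-parameters the posterior is $W_2$-continuous in the inputs, so coincident inputs can be separated slightly. A diagonal sequence completes the proof. □

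## C Details of Theorem 4

### C.1 Details of Eqn. (6)

Drop the index $i$ and put $\rho=1-\ell>0$. Let $X$ have the tilted density $g\propto e^{-\rho x^2/2-U}$, where $U(0)=0$. By Lemma 5, $1\le\operatorname{Var}X\le\pi/2$.

Proposition 3(c) gives $0\le T'\le\rho^{-1/2}$, while $\mathbb ET'(Z)=1$. Hence $\ell\ge0$. The Gaussian Poincaré inequality gives $\operatorname{Var}X\le\mathbb ET'(Z)^2\le\rho^{-1/2}$. Integration by parts then yields
$$\mathbb EU'(X)=0,\qquad\mathbb E[XU'(X)]=1-\rho\operatorname{Var}X\in[\ell/2,1].$$
By convexity and Jensen's inequality, every $y$ satisfies
$$U(y)\ge\mathbb E\big[U(X)+(y-X)U'(X)\big]\ge U(0)-1=-1.$$

For $|x|>L$ we have $(x+L)U'(x)\le-(x+L)g'(x)/g(x)$, because $(x+L)\rho x\ge0$. Integrating over this region by parts, and using the monotonicity of $U'$ on $[-L,L]$, gives
$$\frac\ell2\le\mathbb E[(X+L)U'(X)]\le2L\max(U'(L),0)+2Lg(L)+\mathbb P(|X|>L).$$

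Take $L=C\sqrt{\log2N}$ with $C$ large. The last two terms sum to at most $\ell/4$ whenever $\ell\ge1/(2N)$:

- If $\ell\ge1/2$, this follows directly from Proposition 3(b).
- If $\ell<1/2$, then $-\log g$ is $\frac12$-strongly convex. Proposition 3(b) bounds the mode and the maximum of $g$, so $g(x)\le Ce^{-x^2/8}$. The sum is then at most $1/(8N)$.

Therefore $U'(L)\ge\ell/(8L)$, and by reflection $U'(-L)\le-\ell/(8L)$. Together with convexity and $U\ge-1$, this proves (6).

### C.2 Existence for Probit Likelihoods

For probit likelihoods, $0<V_i''<1$. Each $\tau\in[0,1]^N$ determines cavity precisions $\rho_i>0$ that depend continuously on $\tau$.

For a cavity proportional to $\exp(\beta f_i-\rho_if_i^2/2)$, the derivative of the tilted mean in $\beta$ is the tilted variance. By Proposition 3(c), this lies in $[1/(\rho_i+1),1/\rho_i]$. The tilted mean therefore has an inverse function $\beta_i(\cdot)$ on $\mathbb R$, and $\beta_i(x)-\rho_ix$ is nondecreasing.

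All tilted means match the marginal means exactly when
$$K^{-1}(m-m_0)+\big(\beta_i(m_i)-\rho_im_i\big)_{i\le N}=0.$$
This is the stationarity condition of a strongly convex function. It has a unique solution $m$, which depends continuously on $\tau$ and determines $\nu$.

At this solution, set $\tau_i'=\sigma_\star(\widetilde q_i)^{-2}-\rho_i$. By (1) and Proposition 3(c), $\tau'\in[0,1]^N$. Brouwer's theorem gives a point with $\tau'=\tau$, and this is a QP fixed point. □
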